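# The Marginal Value of Power-Limited Mobile Storage: An Explicit Formula at Every Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agwan, Qin, Poolla and Varaiya expressed the marginal value of power-limited mobile storage through locational marginal prices (LMPs). Their formula needs linearly independent binding constraints, with exactly one storage constraint binding in each period. This paper removes both conditions. For fixed trajectories, and any closed convex dispatch cost that is finite near the no-storage point, we obtain the one-sided marginal values at every capacity. They are integrals over the peak prominences of a walk built from the LMPs and the dwell times. Negative prices are allowed, and so are conversion losses when charging and discharging may share a period. We then consider the relocation of one unit at given prices. This problem is NP-hard, and we give a polynomial-time scheme whose profit is optimal up to any prescribed fraction of the optimal plan's gross revenue.

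## I. Introduction

A battery on a vehicle can buy energy at one bus and sell it later at another. If it charges and travels instantly, its marginal value is the sum of the LMP increases along its route [1, Theorem 1]. A real battery needs several periods to fill, and it cannot charge while driving. It therefore captures only part of each increase, and the part depends on its size.

The main theorem of Agwan et al. [1, Theorem 2] treats this case. It assumes the linear independence constraint qualification (LICQ) and takes as input a partition of the periods into energy-constrained and power-constrained ones. The partition must be found from the optimal operation at each capacity. Moreover, it need not exist, even under LICQ (Section V-A). LICQ itself fails at zero capacity, the point around which [1] linearizes the relocation problem.

### A. Contribution and paper organization

We replace the binding pattern by a quantity that, at given prices, does not depend on the capacity. Consider an unbounded battery that charges whenever the LMP is below a threshold and discharges whenever it is above. Its charge traces a walk, and the prominence of each peak of this walk is a duration.

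Theorem 1 shows that these durations determine the arbitrage value at all energy and power capacities. Theorem 2, the main result, turns this into a formula for the marginal value of each unit of a fleet with fixed trajectories. It assumes only that the dispatch cost is closed, convex and finite near the no-storage point. In the model of [1] it also yields the exact points of nondifferentiability and explicit multipliers.

For one unit at given prices, Theorem 3 shows that optimal relocation is NP-hard. Theorem 4 approximates it in polynomial time, with an error relative to gross revenue. It is a fully polynomial-time approximation scheme when travel costs time but no money.

Sections II and III set up the model. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

### B. Related Literature

Bose and Bitar [2] and Qin et al. [3] relate the marginal value of ideal stationary storage to price variation. Bitar et al. [4] relate the value of the first unit of capacity to level crossings of wind output. He et al. [5] value truck-mounted storage by simulation.

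With power limits, Horsley and Wrobel [6] show that the marginal value of a reservoir is the positive variation of an optimal shadow price. Cruise et al. [7] construct such a price at a given capacity, using the same threshold walks as we do. The closest recent work is by Girard [8], who computes exact capacity marginals from forward and backward value functions. His method covers losses, degeneracy and a single store inside a network. These characterizations use a dual solution or a recursion at the capacity in question. Our formula eliminates that step, and one list of durations serves all capacities at given prices.

Our proofs combine known tools. The decomposition of total-variation problems by thresholds is due to Hochbaum [9] and to Chambolle and Darbon [10]. Lu [11] studies their solution paths for piecewise linear losses. Prominences are, up to boundary conventions, rainflow ranges [12], and Lemma 1 is a discrete form of the description of a function's oscillations by a trimmed tree [13]. We also use Danskin's envelope argument [14] and geometric rounding of dynamic programming states [15].

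## II. Modelling Grid, Storage, and Transportation

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Lebesgue measure is denoted by $\operatorname{meas}$. Integrals without limits are over $\mathbb R$.

### B. Power network

There are $n$ buses and $T$ periods of length $\Delta$. Let $\mathbf y\in\mathbb R^{nT}$ list the net withdrawals of mobile storage. Let $F(\mathbf y)\in\mathbb R\cup\{+\infty\}$ be the least cost of serving the load together with $\mathbf y$.

**Assumption 1.** $F$ is closed and convex, and it is finite on a neighborhood of $\mathbf 0$.

This permits piecewise linear offers, generator limits and ramping limits. The grid model of [1], which we call the *quadratic model*, has $F(\mathbf y)=\sum_tF_t(\mathbf y(t))$ with

$$F_t(\mathbf v)=\min_{\mathbf g}\Big\{\sum_iC_i(g_i):\ \mathbf 1^\top(\mathbf g-\mathbf d(t)-\mathbf v)=0,\ H(\mathbf g-\mathbf d(t)-\mathbf v)\le\bar{\mathbf f}\Big\}.$$

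Here $\mathbf d(t)$ is the load, $H$ is the shift-factor matrix, $\bar{\mathbf f}\ge\mathbf 0$, and each $C_i$ is a strictly convex quadratic. This $F$ is convex and finite everywhere.

### C. Transportation model

There are $K$ units. We omit the index $k$ when discussing one of them. A unit follows a trajectory $i(1),\dots,i(T+1)$ through its admissible buses, with $i(1)$ given. Travel from $i$ to $j$ takes time $D_{ij}\in[0,\Delta]$ and costs $\kappa D_{ij}$, where $D_{ii}=0$ and $\kappa\ge0$. In period $t$ the unit is connected to bus $i(t)$ for the *dwell time*

$$\tau_t=\Delta-D_{i(t)i(t+1)}.$$

### D. Mobile energy storage

A unit has energy capacity $\bar s\ge0$, one-way efficiency $\eta\in(0,1]$, and power rating $\bar u=\bar u(\bar s)\ge0$. The rating is continuously differentiable in $\bar s$, with derivative $\bar u'$. The energy $u^+_t\ge0$ drawn and the energy $u^-_t\ge0$ delivered satisfy

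$$u_t^++u_t^-\le\bar u\tau_t,\qquad s_t=s_{t-1}+\eta u_t^+-u_t^-/\eta\in[0,\bar s],\qquad s_0=0.\tag{1}$$

Thus charging and discharging may share the dwell time. The net withdrawal is $u_t=u_t^+-u_t^-$. For $\eta=1$ this is the general storage model of [1].

## III. Optimal Dispatch and Relocation

Fix the trajectories. The dispatch cost $J(\bar{\mathbf s})$ is the minimum of $F(\mathbf y)$ over the withdrawals the fleet can produce under (1). The right and left marginal values of unit $k$ are

$$\mathsf{MV}^\pm_k=\lim_{\epsilon\to0^\pm}\frac{J(\bar{\mathbf s})-J(\bar{\mathbf s}+\epsilon\mathbf e_k)}{\epsilon}.$$

Given prices $\boldsymbol\lambda\in\mathbb R^{nT}$, put $\pi_t=\lambda_{i(t)}(t)$. The *arbitrage value* $V(\boldsymbol\lambda,\bar s)$ is the maximum of $-\sum_t\pi_tu_t$ subject to (1). Let $F^*$ be the convex conjugate of $F$. Under Assumption 1, Fenchel duality [16, Theorem 31.1] gives

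$$J(\bar{\mathbf s})=\max_{\boldsymbol\lambda}\Psi(\boldsymbol\lambda,\bar{\mathbf s}),\qquad \Psi(\boldsymbol\lambda,\bar{\mathbf s})=-F^*(\boldsymbol\lambda)-\sum_kV_k(\boldsymbol\lambda,\bar s_k).\tag{2}$$

The maximizers form the set $\Lambda(\bar{\mathbf s})$ of LMP vectors. Each is a subgradient of $F$ at an optimal $\mathbf y^\star$.

In the quadratic model the LMPs are unique. Indeed, let $\mathbf g^\star$ be the optimal generation. Then $F(\mathbf y^\star+\mathbf v)\le\sum_{i,t}C_i(g_i^\star(t)+v_i(t))$, with equality at $\mathbf v=\mathbf 0$. This forces $\lambda_i(t)=C_i'(g_i^\star(t))$.

The *relocation problem* for one unit at given prices is to choose a trajectory maximizing

$$\Pi=V(\boldsymbol\lambda,\bar s)-\kappa\sum_{t=1}^TD_{i(t)i(t+1)}.\tag{3}$$

When the ratings are proportional to the capacities, $V$ is linear in $\bar s$. At the no-storage LMPs of the quadratic model, (3) is then the small-storage problem of [1].

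## IV. General Mobile Storage

### A. Marginal value of mobile storage

**Definition 1 (Prominence).** Let $W(0),\dots,W(N)$ be real numbers and let $t\in[N-1]$. Let $[t^-,t^+]$ be the largest integer interval containing $t$ on which $t$ is the leftmost maximizer of $W$. The prominence of $t$ is

$$r_t(W)=W(t)-\max\Big\{\min_{[t^-,t]}W,\ \min_{[t,t^+]}W\Big\}\ \ge 0.$$

This is the height of a peak above the higher of its two bases. It is zero if $t$ is not a peak.

**Definition 2 (Threshold walk).** Append a period with $\pi_{T+1}=0$ and $\tau_{T+1}=(T+1)\Delta$. Put $(\underline\pi_t,\overline\pi_t)=(\eta\pi_t,\pi_t/\eta)$ if $\pi_t\ge0$, and $\underline\pi_t=\overline\pi_t=2\eta\pi_t/(1+\eta^2)$ otherwise. For $p\in\mathbb R$, let $W_p(0)=0$ and

$$W_p(t)-W_p(t-1)=\begin{cases}\eta\tau_t,&p\ge\overline\pi_t,\\-\tau_t/\eta,&p<\underline\pi_t,\\0,&\text{otherwise},\end{cases}\qquad t\in[T+1].$$

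Write $r_t(p)=r_t(W_p)$. For $r>0$ define

$$w_r(\boldsymbol\lambda)=\sum_{t=1}^T\operatorname{meas}\{p:r_t(p)=r\},\qquad b(\boldsymbol\lambda)=\frac{1-\eta^2}{1+\eta^2}\sum_{t=1}^T\tau_t(-\pi_t)_+.$$

Only finitely many $w_r$ are nonzero. The term $b$ is the revenue per unit of power from dissipating energy at negative prices. It vanishes if $\eta=1$ or if the prices are nonnegative.

**Theorem 1 (Arbitrage value).** For every trajectory, every price vector, and all $\bar s,\bar u\ge0$,

$$V=\bar u\,b+\sum_{t=1}^T\int\min\{\bar s,\ \bar u\,r_t(p)\}\,dp=\bar u\,b+\sum_{r>0}w_r\min\{\bar s,\ r\bar u\}.\tag{4}$$

Apart from $\bar ub$, the unit is thus worth as much as a portfolio of independent trades, each with a price spread $w_r$ and a time $r$ in which to fill the battery.

The walk changes at no more than $2T+1$ values of $p$, and a stack finds all prominences of one walk in linear time. So $O(T^2)$ operations list the spreads and durations. A quadratic bound for the related fused lasso path appears in [11].

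The one-sided derivatives of $s\mapsto\min\{s,r\bar u(s)\}$ at $\bar s$ are

$$\psi^+(r)=\begin{cases}1,&r\bar u>\bar s,\\ \min\{1,r\bar u'\},&r\bar u=\bar s,\\ r\bar u',&r\bar u<\bar s,\end{cases}$$

and $\psi^-(r)$, which has $\max$ in place of $\min$.

**Theorem 2 (Marginal value of mobile storage).** Under Assumption 1, for any fixed trajectories, any $\bar{\mathbf s}\ge\mathbf 0$ and any unit $k$,

$$\mathsf{MV}_k^+=\min_{\boldsymbol\lambda\in\Lambda(\bar{\mathbf s})}\Big\{\bar u'\,b+\sum_{t=1}^T\int\psi^+(r_t(p))\,dp\Big\}.\tag{5}$$

If $\bar s_k>0$, then $\mathsf{MV}_k^-$ is given by (5) with $\max$ and $\psi^-$. In the quadratic model $\Lambda(\bar{\mathbf s})$ is a single point, so no optimization remains.

As in [1], the LMPs are those at the capacities considered, and the units need not be small. For a fixed power rating and unique LMPs, (5) reads

$$\mathsf{MV}_k^+=\sum_{t=1}^T\operatorname{meas}\{p:\ \bar u\,r_t(p)>\bar s\}.$$

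Extra capacity earns money exactly on the peaks that overflow the battery.

**Corollary 1 (Differentiability).** In the quadratic model, let $\bar s,\bar u>0$ and $r=\bar s/\bar u$. Then $\mathsf{MV}_k^--\mathsf{MV}_k^+=w_r\,|1-r\bar u'|$. The partial derivative of $J$ exists exactly when this number is zero.

We can also recover the multipliers period by period. Let $P(p)=\{t\in[T]:\bar u\,r_t(p)>\bar s\}$. Cut $\{0,\dots,T+1\}$ at the points of $P(p)$ into segments that share endpoints. Put $z_t(p)=1$ if the step from $t-1$ to $t$ ends at or before the first lowest point of $W_p$ in its segment, and $z_t(p)=0$ otherwise.

**Corollary 2 (Multipliers).** Let $\eta=1$. In the arbitrage problem, the constraints $s_t\le\bar s$, $u_t\le\bar u\tau_t$ and $-u_t\le\bar u\tau_t$ have the respective optimal multipliers

$$\mu_t=\operatorname{meas}\{p:t\in P(p)\},\quad \phi_t=\operatorname{meas}\{p\ge\pi_t:z_t(p)=1\},\quad \omega_t=\operatorname{meas}\{p<\pi_t:z_t(p)=0\}.$$

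By (2), at an LMP vector these are also multipliers of the dispatch problem. Under LICQ multipliers are unique, so they agree with [1, Theorem 2] wherever that theorem applies.

For a single unit, we can avoid computing the LMPs with storage altogether.

**Corollary 3 (One unit of any size).** In the quadratic model let $K=1$ and $\eta=1$, and set $F_{T+1}=0$. For $t\in[T+1]$, let $x_t(p)$ be the largest maximizer of $px-F_t(x\mathbf e_{i(t)})$ over $|x|\le\bar u\tau_t$. Let $X_p$ be the walk from $0$ with these steps. Then

$$F(\mathbf 0)-J(\bar s)=\sum_{t=1}^T\int\min\{\bar s,\ r_t(X_p)\}\,dp.$$

### B. Comparison to stationary storage and wires

**Corollary 4 (Captured share of a price increase).** In the quadratic model, let $\eta=1$ and let all dwell times be positive. Then

$$\mathsf{MV}_k^+=\sum_{t=1}^T\chi_t\,(\pi_{t+1}-\pi_t)_+,$$

where $\chi_t$ is the mean of $\psi^+(r_t(p))$ over $p\in[\pi_t,\pi_{t+1})$, or $1$ if this interval is empty. If $\bar u\min\{\tau_t,\tau_{t+1}\}>\bar s$, then $\chi_t=1$. If $\bar s>0$ and $0\le\bar s\bar u'\le\bar u$, as for constant or proportional ratings, then $0\le\chi_t\le1$.

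Setting every $\chi_t$ to $1$ gives the rapid storage formula [1, Theorem 1].

On a radial network with power flowing along the path travelled, [1, Lemma 1] identifies $(\pi_{t+1}-\pi_t)_+$ as a sum of marginal values. The terms belong to the wires on that path and to ideal stationary storage at its end. It is observed in [1] that power limits break this equivalence. Corollary 4 gives the exact correction factor $\chi_t$.

### C. Optimal relocation of small mobile storage

Here and in the next subsection, all data are rational and the prices are part of the input.

**Theorem 3 (Hardness).** Problem (3) is NP-hard, even with $\eta=1$, $\kappa=0$, positive prices, and travel times equal to distances on a line. Under the exponential time hypothesis (ETH), no algorithm solves it in time $f(T)$ times a polynomial in the input length, for any function $f$.

Algorithm 1 of [1] takes time $2^T$ times a polynomial. Under ETH it therefore cannot be exact on all instances.

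### D. Approximate optimal relocation of small mobile storage

The uniform grid of step $h$ in [1, Theorem 3] has the additive error bound $h\sum_t\max_i|\lambda_i(t)|$. Making this bound small relative to the revenue can require exponentially many levels. We use a geometric grid instead, and we reach a grid point by shrinking the entire past schedule, which preserves feasibility.

Let $\rho^t_{ij}(x)$ be the largest revenue in period $t$ from changing the charge by $x$ at bus $i$ before travelling to $j$. It is $-\infty$ if the power limit makes this change impossible. Let $Q$ be a common denominator of $\bar s$ and all the numbers $\eta^{\pm1}\bar u(\Delta-D_{ij})$.

**Algorithm 1.** The input includes $\epsilon\in(0,1]$.

1. Put $\delta=\epsilon/(4T)$ and $\beta=(1-\delta)^T$. Let $\mathcal G$ consist of $0$ and the points $\bar s(1-\delta)^m$, $m=0,1,\dots$, up to the first one that is at most $\beta/Q$.
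2. Put $\Phi_0(i(1),0)=0$, and set all other entries of $\Phi_0$ to $-\infty$.
3. For $t\in[T]$, admissible $j$ and $q'\in\mathcal G$, compute
$$\Phi_t(j,q')=\max_{i,\ q\in\mathcal G,\ \alpha\in[1-\delta,1]}\big\{\alpha\Phi_{t-1}(i,q)+\rho^t_{ij}(q'-\alpha q)-\kappa D_{ij}/\beta\big\}.$$
4. Trace back from the largest entry of $\Phi_T$. Multiply each period's action by the factors $\alpha$ of all later periods.

**Theorem 4 (Approximation).** Let $\bar s>0$. Let $\Pi^\star$ be the optimum of (3), and let $R^\star$ be the arbitrage value of any optimal trajectory. Algorithm 1 returns a feasible plan with net profit at least $\Pi^\star-\epsilon R^\star$. It uses $O(n^2T^3\epsilon^{-2}\log^2(2\bar sQ))$ operations, on numbers of length polynomial in the input length and $1/\epsilon$.

For $\kappa=0$ the guarantee is $(1-\epsilon)\Pi^\star$, and Theorem 3 excludes an exact polynomial algorithm unless P = NP.

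## V. Illustrations

### A. A regular instance without a binding pattern

Take one bus with $C(g)=g^2/2$ and loads $(3/2,0,6,9/2)$. Let $\Delta=\eta=1$, $\bar s=3/2$ and $\bar u\equiv1$. At the prices $(2,1,5,4)$ the only positive prominence is $r_2$:

| Threshold $p$ | $W_p(0),\dots,W_p(5)$ | $r_2(p)$ |
|---|---|---|
| $[1,2)$ | $0,-1,0,-1,-2,3$ | $1$ |
| $[2,4)$ | $0,1,2,1,0,5$ | $2$ |
| $[4,5)$ | $0,1,2,1,2,7$ | $1$ |

So $w_1=w_2=2$, and (4) gives $V=5$. The schedule $\mathbf u=(1/2,1,-1,-1/2)$ attains this value and makes generation equal to $(2,1,5,4)$. It is therefore the optimal dispatch, and these prices are the LMPs. Theorem 2 gives $\mathsf{MV}^\pm=2$.

The binding storage constraints are $u_2=1$, $s_2=3/2$, $u_3=-1$ and $s_4=0$, so LICQ holds. Yet no storage constraint binds in period 1, and two bind in period 2. Applying the formula of [1] to the energy-constrained periods $\{2,4\}$ gives $4-1=3$, which is too large. The partition is thus an additional hypothesis.

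### B. The better route depends on duration

Let two buses have the given prices $(1,1,4,4)$ and $(1,1,5,5)$. Take $\Delta=\eta=1$, $D_{12}=3/4$ and $\kappa=0$, and start at bus 1. By (4), staying is worth $3\min\{\bar s,2\bar u\}$, and moving in period 2 is worth $4\min\{\bar s,5\bar u/4\}$.

For $\bar s,\bar u>0$, moving is the better of the two exactly when $\bar s/\bar u<5/3$. With a fixed rating and $5/4<\bar s/\bar u<5/3$, the better route has marginal value $0$ and the worse route has marginal value $3$.

## VI. Conclusion

For fixed trajectories, the marginal value of power-limited mobile storage is determined by the LMPs and dwell times through peak prominences, with no condition on which constraints bind. Relocating one unit at given prices is NP-hard, but it can be approximated in polynomial time relative to gross revenue. Self-discharge, uncertain prices and the joint relocation of a fleet that moves prices are not treated here.

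## Appendix A: Two Lemmas on Walks

For $z\in\{0,1\}^N$, let $\operatorname{asc}(z)=\{t\in[N-1]:z_t=0,\ z_{t+1}=1\}$.

**Lemma 1.** Let $W$ be the walk with $W(0)=0$ and steps $x_1,\dots,x_N$. For $S\ge0$,

$$\min_{z\in\{0,1\}^N}\Big\{\sum_tx_tz_t+S|\operatorname{asc}(z)|\Big\}=\min W-\sum_{t=1}^{N-1}(r_t(W)-S)_+.\tag{6}$$

Moreover, let $P=\{t:r_t(W)>S\}$ and cut $\{0,\dots,N\}$ at $P$. Let $z$ equal $1$ up to a lowest point of each segment and $0$ after it. Then $\sum_tx_tz_t+S|P|$ equals (6).

*Proof.* Take any $P\subseteq[N-1]$ and cut at $P$. We have $\operatorname{asc}(z)\subseteq P$ exactly when, on each segment, $z$ is a run of ones followed by a run of zeros. The best place to switch is a lowest point. The least value of $\sum_tx_tz_t$ over such $z$ is therefore $\min W-G(P)$, where

$$G(P)=\sum_{t\in P}W(t)-\sum_{\text{segments }I}\min_IW+\min W.$$

It remains to maximize $G(P)-S|P|$.

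The coefficients in $G(P)$ sum to zero, so

$$G(P)=\int\Big(\#\{t\in P:W(t)>h\}-\#\{I:\min_IW>h\}+\mathbf 1[\min W>h]\Big)\,dh.$$

A *component* at height $h$ is a maximal integer interval on which $W>h$. Call it *interior* if it contains neither $0$ nor $N$. A component containing $c\ge1$ points of $P\cup\{0,N\}$ contains exactly $c-1$ segments. It therefore contributes $1$ to the integrand if it is interior and meets $P$, and $0$ in every other case. Hence

$$G(P)=\int\#\{\text{interior components at height }h\text{ that meet }P\}\,dh.$$

Call the leftmost maximizer of a component its *top*. By Definition 1, $t$ is the top of an interior component at height $h$ exactly when $W(t)-r_t\le h<W(t)$. Indeed, these inequalities say that $W(t)>h$ and that $W$ drops to $h$ or below on both sides of $t$ within $[t^-,t^+]$.

Split the components counted in $G(P)$ into two kinds. Those whose top $t$ has $W(t)>h+S$ contribute at most $\sum_t(r_t-S)_+$ to the integral. Each of the others contains some $t'\in P$ with $h<W(t')\le h+S$, so together they contribute at most $S|P|$. Thus $G(P)-S|P|\le\sum_t(r_t-S)_+$.

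For $P=\{t:r_t>S\}$, counting only components whose top lies in $P$ gives $G(P)\ge\sum_{t\in P}r_t$. So the bound is attained. ∎

**Lemma 2.** For $t\in[N]$, let $\rho_t$ be continuous and concave on a nonempty compact interval $I_t$. Define

$$U(S)=\max\Big\{\sum_t\rho_t(x_t):\ x_t\in I_t,\ x_t=s_t-s_{t-1},\ s_0=s_N=0,\ 0\le s_t\le S\Big\},$$

with value $-\infty$ if the problem is infeasible. Let $x_t(p)$ be the largest maximizer of $\rho_t(x)+px$ on $I_t$, and let $X_p$ be the walk from $0$ with these steps. If $U(\infty)$ is finite, then for $S\ge0$,

$$U(S)=U(\infty)-\sum_{t=1}^{N-1}\int(r_t(X_p)-S)_+\,dp.\tag{7}$$

In particular, if $U(0)$ is finite, then $U(S)=U(0)+\sum_t\int\min\{S,r_t(X_p)\}\,dp$.

*Proof.* The function $f_t(\theta)=\max_{x\in I_t}\{\rho_t(x)+\theta x\}$ is finite and convex. Its right derivative is $x_t(\theta)$, which is nondecreasing.

Attach a multiplier $\theta_t$ to $x_t-s_t+s_{t-1}=0$. The Lagrangian is affine in $\boldsymbol\theta$, and it is continuous and concave in $(\mathbf x,\mathbf s)$ on a compact convex set. The minimax theorem [17] gives

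$$U(S)=\inf_{\boldsymbol\theta\in\mathbb R^N}\Big\{\sum_{t=1}^Nf_t(\theta_t)+S\sum_{t=1}^{N-1}(\theta_{t+1}-\theta_t)_+\Big\}.$$

Let $U_B(S)$ be the infimum over $[-B,B]^N$, so that $U_B(S)\downarrow U(S)$ as $B\to\infty$. Put $c_p(z)=\sum_tx_t(p)z_t+S|\operatorname{asc}(z)|$. For $\boldsymbol\theta\in[-B,B]^N$ and $z_t(p)=\mathbf 1[\theta_t>p]$, the objective equals

$$\sum_tf_t(-B)+\int_{-B}^Bc_p(z(p))\,dp.$$

We claim that a single $\boldsymbol\theta$ minimizes the integrand for almost every $p$. The function $|\operatorname{asc}(z)|=\sum_t(z_{t+1}-z_t)_+$ is submodular, so $c_p$ has a least minimizer $z^p$. For $p<p'$, submodularity and $x_t(p)\le x_t(p')$ give

$$c_p(z^p\vee z^{p'})+c_{p'}(z^p\wedge z^{p'})\le c_p(z^p)+c_{p'}(z^{p'}).$$

Thus $z^p\wedge z^{p'}$ minimizes $c_{p'}$, and so $z^{p'}\le z^p$. The choice $\theta_t=-B+\int_{-B}^Bz^p_t\,dp$ proves the claim.

Lemma 1 now yields

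$$U_B(S)=\sum_tf_t(-B)+\int_{-B}^B\min X_p\,dp-\sum_t\int_{-B}^B(r_t(X_p)-S)_+\,dp.$$

For $S_0=\sum_t\max_{x\in I_t}|x|$ the last sum vanishes, and $U(S_0)=U(\infty)$. Subtract the identity for $S_0$ from that for $S$ and let $B\to\infty$. Monotone convergence gives (7). The final statement follows by subtracting (7) at $S=0$. ∎

## Appendix B: Proofs for Sections IV-A and IV-B

*Proof for Theorem 1.* Apply Lemma 2 with $N=T+1$, $I_t=[-\bar u\tau_t/\eta,\ \eta\bar u\tau_t]$ and

$$\rho_t(x)=\max\{\pi_t(u^--u^+):\ \eta u^+-u^-/\eta=x,\ u^\pm\ge0,\ u^++u^-\le\bar u\tau_t\}.$$

This function is the upper boundary of a triangle. It is concave, and linear on each side of $0$. The appended period can discard any remaining charge at price zero, so $U(\bar s)=V$.

Evaluating at the three vertices gives

$$f_t(\theta)=\bar u\tau_t\max\{0,\ \eta\theta-\pi_t,\ \pi_t-\theta/\eta\}.$$

Its right derivative is $\bar u$ times the step in Definition 2. Hence $X_p=\bar uW_p$ and $r_t(X_p)=\bar u\,r_t(p)$.

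Finally, $x=0$ forces $u^-=\eta^2u^+$ and $u^+\le\bar u\tau_t/(1+\eta^2)$. Thus $U(0)=\sum_t\rho_t(0)=\bar ub$, and (4) follows. ∎

*Proof for Theorem 2.* For a fixed trajectory, each step of $W_p$ takes one of three values that do not depend on $\boldsymbol\lambda$. All positive prominences therefore lie in a finite set $\mathcal R$ independent of $\boldsymbol\lambda$.

Outside the range of the thresholds the walk is monotone, so each $w_r$ is finite. The walks for $\boldsymbol\lambda$ and $\tilde{\boldsymbol\lambda}$ coincide outside a set of $p$ of measure at most $2T\|\boldsymbol\lambda-\tilde{\boldsymbol\lambda}\|_\infty/\eta$. So each $w_r$ is continuous, as is $b$.

Put $d_\epsilon(\boldsymbol\lambda)=V_k(\boldsymbol\lambda,\bar s_k+\epsilon)-V_k(\boldsymbol\lambda,\bar s_k)$. By (4), as $\epsilon\to0^\pm$,

$$\frac{d_\epsilon(\boldsymbol\lambda)}{\epsilon}\ \longrightarrow\ m^\pm(\boldsymbol\lambda):=\bar u'b(\boldsymbol\lambda)+\sum_{r\in\mathcal R}w_r(\boldsymbol\lambda)\psi^\pm(r),$$

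uniformly on bounded sets. The limits are continuous. They equal the bracketed expressions in the theorem, since $\psi^\pm(0)=0$ in the cases stated.

Let $\bar{\mathbf s}^\epsilon=\bar{\mathbf s}+\epsilon\mathbf e_k$, and take $\boldsymbol\lambda\in\Lambda(\bar{\mathbf s})$ and $\boldsymbol\lambda^\epsilon\in\Lambda(\bar{\mathbf s}^\epsilon)$. Using each as a trial point in the other's problem (2) gives

$$d_\epsilon(\boldsymbol\lambda^\epsilon)\le J(\bar{\mathbf s})-J(\bar{\mathbf s}^\epsilon)\le d_\epsilon(\boldsymbol\lambda).\tag{8}$$

By Assumption 1, $F$ is at most some constant $c$ on a ball of radius $a>0$ about $\mathbf 0$. Hence $F^*(\boldsymbol\lambda')\ge a\|\boldsymbol\lambda'\|-c$ for all $\boldsymbol\lambda'$. We also have $V_l\ge0$ for every unit $l$, and $J(\bar{\mathbf s}^\epsilon)\ge J(\bar{\mathbf s})-d_\epsilon(\boldsymbol\lambda)$. So $\Lambda(\bar{\mathbf s})$ is compact and the $\boldsymbol\lambda^\epsilon$ stay bounded. Furthermore,

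$$\Psi(\boldsymbol\lambda^\epsilon,\bar{\mathbf s})=J(\bar{\mathbf s}^\epsilon)+d_\epsilon(\boldsymbol\lambda^\epsilon)\to J(\bar{\mathbf s}).$$

Since $\Psi(\cdot,\bar{\mathbf s})$ is upper semicontinuous, every cluster point of $\boldsymbol\lambda^\epsilon$ lies in $\Lambda(\bar{\mathbf s})$.

Divide (8) by $\epsilon>0$. The right inequality bounds the upper limit by $\min_\Lambda m^+$, and the left inequality bounds the lower limit by the same number. For $\epsilon<0$ both inequalities reverse, which gives $\max_\Lambda m^-$. ∎

*Proof for Corollary 1.* The set $\Lambda$ is a single point. The functions $\psi^\pm$ differ only at $r=\bar s/\bar u$, where $\psi^--\psi^+=|1-r\bar u'|$. ∎

*Proof for Corollary 2.* Take $B>\max_t|\pi_t|$. For $|p|\ge B$ we have $P(p)=\emptyset$ and $z_t(p)=\mathbf 1[p<\pi_t]$. The last step is longer than all the others together, so $z_{T+1}(p)=\mathbf 1[p<0]$ for every $p$.

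Put $\theta_t=-B+\int_{-B}^Bz_t(p)\,dp$. Then $\theta_{T+1}=0$ and $\theta_t-\pi_t=\phi_t-\omega_t$. Since $\operatorname{asc}(z(p))\subseteq P(p)$, the numbers $\nu_t=\mu_t-(\theta_{t+1}-\theta_t)$ are nonnegative. Use them as multipliers of $s_t\ge0$. Then

$$\pi_t+\sum_{t'=t}^T(\mu_{t'}-\nu_{t'})+\phi_t-\omega_t=0,$$

which is dual feasibility.

Let $x_t(p)$ be the steps of $\bar uW_p$. The dual objective is

$$\bar s\sum_t\mu_t+\bar u\sum_t\tau_t(\phi_t+\omega_t)=\int\Big(\bar s|P(p)|+\sum_{t=1}^{T+1}\big[x_t(p)z_t(p)+(-x_t(p))_+\big]\Big)dp,$$

where the term $t=T+1$ is zero. Identity (6) with $S=0$ gives $\sum_t(-x_t(p))_+=\sum_t\bar ur_t(p)-\min\bar uW_p$. By the last statement of Lemma 1, the integrand is therefore $\sum_t\min\{\bar s,\bar ur_t(p)\}$. By (4), the dual objective equals $V$. ∎

*Proof for Corollary 3.* Apply Lemma 2 with $\rho_t(x)=F_t(\mathbf 0)-F_t(x\mathbf e_{i(t)})$ on $[-\bar u\tau_t,\bar u\tau_t]$. Then $U(0)=0$ and $U(\bar s)=F(\mathbf 0)-J(\bar s)$. ∎

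*Proof for Corollary 4.* No step of $W_p$ is zero. So $r_t(p)>0$ exactly when step $t$ rises and step $t+1$ falls, that is, when $\pi_t\le p<\pi_{t+1}$. In that case $r_t(p)\ge\min\{\tau_t,\tau_{t+1}\}$. This and (5) give the first two statements. For the last, $r\bar u<\bar s$ implies $0\le r\bar u'\le r\bar u/\bar s<1$, so $0\le\psi^+\le1$. ∎

## Appendix C: Proofs for Sections IV-C and IV-D

*Proof for Theorem 3.* Let $A_1,\dots,A_\ell$ be sets of positive integers with largest element $A$, and let $B\le\ell A$ be a positive integer. We encode the question whether $\sum_ja_j=B$ for some $a_j\in A_j$.

Put $\zeta=1/(8\ell A)$ and $L=2\ell+1$. On a line, place a hub at $0$ and a site at $\zeta a$ for each $a\in\bigcup_jA_j$. The unit starts at the hub. Set

$$\Delta=\bar u=\eta=1,\qquad\kappa=0,\qquad T=2L,\qquad\bar s=L-2\zeta B.$$

All prices equal $3$ after period $L$. For $t\le L$, the price at bus $i$ is $2-v_i(t)$, where

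- $v_i(t)=1$ at the hub when $t$ is odd;
- $v_i(t)=(1+\zeta a)/(1-\zeta a)$ at site $a$ when $t=2j$ and $a\in A_j$;
- $v_i(t)=0$ otherwise.

All these values lie in $[0,1+2/(7\ell)]$. Writing $v_t=v_{i(t)}(t)$, the revenue of any plan is

$$\sum_{t\le L}v_tu_t+s_L-3s_T\ \le\ \sum_{t\le L}v_t\tau_t+\bar s.$$

If some $v_t$ is zero, then $\sum_{t\le L}v_t\tau_t\le2\ell+4/7<L$. Otherwise the unit is at the hub in odd periods and at a site $a_j\in A_j$ in period $2j$. Then $\tau_{2j-1}=\tau_{2j}=1-\zeta a_j$, and these two periods contribute exactly $2$ to the sum. Period $L$ contributes at most $1$.

So the revenue is at most $L+\bar s$. Equality requires $\tau_L=1$, $u_t=\tau_t$ for all $t\le L$, and $s_L=\bar s$, which together force $\sum_ja_j=B$. Conversely, given such $a_j$, this charging schedule is feasible, and the unit can empty itself at the hub in the remaining $L$ periods. The optimum is thus $L+\bar s$ exactly on yes-instances.

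Now take a Subset Sum instance with $M$ items and split them into $\ell$ nearly equal groups. Let $A_j$ consist of the subset sums of group $j$, each increased by $1$, and add $\ell$ to the target. With $\ell=M$ this is a polynomial reduction, which proves NP-hardness.

For fixed $\ell$ we have $T=4\ell+2$ and $n\le1+\ell2^{\lceil M/\ell\rceil}$. An algorithm of the excluded kind would therefore solve Subset Sum in time $2^{\gamma M}$ times a polynomial, for every $\gamma>0$. The standard reduction from 3-SAT produces a number of items linear in the number of variables and clauses. Under ETH, 3-SAT cannot be solved in time subexponential in that number [18]. This is a contradiction. ∎

*Proof for Theorem 4.* We first show that the output is feasible. Multiplying a feasible partial schedule by $\alpha\in[0,1]$ preserves (1) and multiplies its revenue and final charge by $\alpha$.

By induction, each finite $\Phi_t(j,q')$ corresponds to a feasible partial plan ending at bus $j$ with charge $q'$. Its value is the plan's revenue minus its travel costs, each multiplied by a factor in $[(1-\delta)^t/\beta,\ 1/\beta]$. These factors are at least $1$. So the output has net profit at least $\max\Phi_T$.

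Next fix an optimal trajectory and an optimal schedule on it. Fix the signs of the differences $s_t-s_{t-1}$. The revenue is then linear in $\mathbf s$. The constraints are bounds on the $s_t$ and on their differences, with right-hand sides in $\mathbb Z/Q$, and this system is totally unimodular. We may therefore assume that every charge $s_t^\star$ is $0$ or at least $1/Q$. Let $R_t^\star$ and $C_t^\star$ be the cumulative revenue and travel cost of this plan.

Put $c_0=1$ and $c_t=\alpha_tc_{t-1}$, choosing $\alpha_t\in[1-\delta,1]$ so that $q_t=c_ts_t^\star\in\mathcal G$. This is possible because $c_{t-1}s_t^\star$ is $0$ or lies in $[\beta/Q,\bar s]$. We have

$$q_t-\alpha_tq_{t-1}=c_t(s_t^\star-s_{t-1}^\star).$$

The optimal action scaled by $c_t$ achieves this change and earns $c_t(R_t^\star-R_{t-1}^\star)$. Using $\alpha_t\le1$ and $C_{t-1}^\star\ge0$, induction gives

$$\Phi_t(i(t+1),q_t)\ge c_tR_t^\star-C_t^\star/\beta.$$

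Staying idle earns zero, so $0\le C_T^\star\le R^\star$. Since $c_T\ge\beta\ge1-\epsilon/4$,

$$\max\Phi_T\ \ge\ \beta R^\star-C_T^\star/\beta\ \ge\ \Pi^\star-(1/\beta-\beta)R^\star\ \ge\ \Pi^\star-\epsilon R^\star.$$

Finally, $|\mathcal G|=O(T\epsilon^{-1}\log(2\bar sQ))$. For fixed $i,j,q,q'$, the objective in Step 3 is linear in $\alpha$ on at most two intervals, so $O(1)$ candidates suffice. This gives $O(n^2T|\mathcal G|^2)$ operations. The candidates depend only on the grid and the input data. Each table entry thus results from at most $T$ affine maps with coefficients of polynomial length, and so has polynomial length itself. ∎
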